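# Tight Generic Bounds for Policy Iteration on Multi-action MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variant of Policy Iteration (PI) makes two choices in each iteration: which improvable states to switch, and which improving action to give each of them. Ashutosh et al. proved "generic" lower bounds, which hold however the first choice is made. On MDPs with $n$ states and $k$ actions, their bounds are $n(k-1)$ iterations for index-based action selection and $\Omega(n\log k)$ for random action selection. Known upper bounds for these strategies are exponential in $n$. We ask how far generic lower bounds can be raised. We show that the first cannot be raised at all: on every MDP, suitable state selection brings index-based PI to an optimal policy within $n(k-1)$ iterations. The second has the right order in each parameter. State selection achieves $O(n)$ expected iterations for fixed $k$, and $O(\log k)$ for fixed $n$, in place of the known $O(\log^n k)$. If the random choices are known in advance, the second bound is also exact. Finally, for max-Q action selection, the best generic bound is $\Theta(k)$ for fixed $n$.

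## I. Introduction

A Markov Decision Problem (MDP) [1] models an agent acting in a stochastic environment. It has a set $S$ of $n$ non-terminal states, possibly some terminal states, and actions $A=\{0,1,\dots,k-1\}$, where $k\ge2$. Taking action $a$ from state $s$ earns reward $R(s,a)$ and leads to state $s'$ with probability $T(s,a,s')$. The value $V^\pi(s)$ of a policy $\pi:S\to A$ is the expected sum of rewards obtained from $s$, discounted by a factor $\gamma$ per step. We assume either that $\gamma<1$, or that $\gamma=1$ and every policy terminates with probability $1$.

Policy Iteration (PI) [2] finds an optimal policy by repeatedly replacing actions with improving ones. A variant of PI is specified by a *state-selection* strategy and an *action-selection* strategy. Most lower bounds fix both. Ashutosh et al. [3] also gave bounds of a different kind, which they call *generic*: the action-selection strategy is fixed, and one MDP is hard for every state-selection strategy.

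Their generic bounds are linear in $n$, whereas their bounds for specific variants are exponential. The MDP behind the generic bounds is acyclic, and offers only one improvable state at a time. One might therefore expect a richer construction to do much better. *How large can a generic lower bound be?*

For an action-selection strategy $\sigma$, let $\mathcal G_\sigma(n,k)$ be the expected number of iterations taken under the best state-selection strategy, in the worst case over $n$-state, $k$-action MDPs and initial policies. State selection may depend on the MDP and on the history of the run. We count policy improvements, which are one fewer than the policies visited. Generic lower bounds are exactly lower bounds on $\mathcal G_\sigma$.

The table summarises our results. Here $H_j=1+\frac12+\dots+\frac1j$, and $C_n$ depends only on $n$.

| Action selection | Lower bound | Upper bound (this paper) |
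|---|---|---|
| Index-based | $n(k-1)$ [3] | $n(k-1)$ |
| Random, draws known in advance | $nH_{k-1}$ [3] | $nH_{k-1}$ |
| Random | $nH_{k-1}$ [3] | $\min\{n(k-1),\ C_n\log k\}$ |
| Max-Q | $n(k-1)$ (Section VI) | $\min\{4^{n-1}nk,\ \binom{n+k-1}{n}-1\}$ |

The first two rows are exact, and every row determines the growth in $k$ for each fixed $n$. The upper bound in the last row holds for every action-selection strategy. Our state-selection strategies use solutions of related MDPs, so they are not faster solvers. Their purpose is to determine how much of the running time of PI can be forced by action selection alone.

We formalise PI in Section II and review existing bounds in Section III. Sections IV–VI treat index-based, random, and max-Q action selection, respectively. We conclude in Section VII.

## II. Policy Iteration

**Policy evaluation.** For $X:S\to\mathbb R$, write $P_{s,a}X=\gamma\sum_{s'\in S}T(s,a,s')X(s')$, and define the *gain*
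$$\Delta_X(s,a)=R(s,a)+P_{s,a}X-X(s).$$
The value function $V^\pi$ is the unique $X$ with $\Delta_X(s,\pi(s))=0$ for all $s\in S$. Action values are given by $Q^\pi(s,a)=V^\pi(s)+\Delta_{V^\pi}(s,a)$. The *score* of $X$ is $\nu(X)=\sum_{s\in S}X(s)$, and we write $\nu(\pi)$ for $\nu(V^\pi)$.

**Policy improvement.** The improving actions at $s$ form the set
$$\mathbf{IA}(\pi,s)=\{a:\Delta_{V^\pi}(s,a)>0\}.$$
We denote its size by $d_s(\pi)$, or by $d_s$ when $\pi$ is the current policy. State $s$ is *improvable* if $d_s>0$. The following result is standard [1].

**Theorem 1 (Policy improvement).** *If no state is improvable, $\pi$ is optimal. If $\pi'$ is obtained from $\pi$ by switching one or more states to improving actions, then $V^{\pi'}\ge V^\pi$ and $\nu(\pi')>\nu(\pi)$.*

Thus a policy is optimal exactly when its score is largest. The same holds in every *sub-MDP*, obtained by deleting actions while leaving at least one at each state. Deletion does not affect the values and gains of the policies and actions that remain.

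**Switching rules.** In each iteration, state selection picks a non-empty set of improvable states. Action selection then picks a member of $\mathbf{IA}(\pi,s)$ for each of them. We consider the three strategies discussed in [3].

- *Index-based* selection picks the smallest member.
- *Random* selection picks a uniformly random member.
- *Max-Q* selection picks a member that maximises $Q^\pi(s,\cdot)$.

All our upper bounds are attained by switching one state per iteration. The lower bounds allow any number of states to be switched.

## III. Existing Bounds

Exponential lower bounds are known for specific variants, including Simple PI [3], [4] and Howard's PI [5]. Disser and Mosis [6] give one MDP family that is hard for several classical rules and their combinations. Disser et al. [7] prove superpolynomial bounds for classes of rules that see the input only through rankings. Each of these results restricts state selection. The generic bounds of Ashutosh et al. rest on the following property of their total-reward MDP $G(n,k)$, with policies written as strings.

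**Proposition 2 ([3, Section V]).** *For $1\le i\le n$ and $0\le j\le k-2$, the policy $0^{i-1}j(k-1)^{n-i}$ of $G(n,k)$ has only its $i$-th state improvable. The improving actions there are $j+1,\dots,k-1$.*

Starting from $0^n$, index-based selection therefore takes $n(k-1)$ iterations. Under random selection, a state with $j$ improving actions needs $t_j=1+\frac1j\sum_{i<j}t_i$ expected switches, where $t_0=0$. This gives $t_j=H_j$, and a total of $nH_{k-1}$.

As for upper bounds, Howard's PI takes $O(k^n/n)$ iterations under any action selection [8]. Simple PI with random action selection takes $O((2+\ln(k-1))^n)$ expected iterations [9]. Milatz [10] shows that order $\log^n k$ steps can be necessary for the random walk on unique sink orientations of grids, which abstract MDPs. Subexponential algorithms such as Random-Action-Removal [11] make their own choice of actions. For max-Q selection, polynomial bounds are known when the discount factor is fixed [12] or transitions are deterministic [13].

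If both states and actions may be chosen with knowledge of an optimal policy $\pi^\star$, it is well known that $n$ iterations suffice. Indeed, Theorem 1, applied to the sub-MDP consisting of the actions of $\pi$ and $\pi^\star$, shows that
$$\text{if $\pi$ is not optimal, then } \pi^\star(s)\in\mathbf{IA}(\pi,s)\text{ for some } s. \tag{1}$$
This settles our question for $k=2$. For $k\ge3$, action selection may pass over $\pi^\star(s)$, and an action that has been abandoned may become improving again.

## IV. A Trajectory of Length $n(k-1)$

In this section we show that $G(n,k)$ is a worst case for index-based action selection. The idea is to admit the actions of the MDP one at a time, interleaving the states so that each admission can be answered by at most one switch.

### A. Construction of Family $M_c$

Fix an MDP and an initial policy $\pi_0$. For each state $s$, arrange the actions in a list
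$$a_{s,0},a_{s,1},\dots,a_{s,k-1},\qquad\text{where } a_{s,0}=\pi_0(s).$$
For now, the order of the remaining entries is arbitrary.

For $c\in\{0,\dots,k-1\}^S$, let $M_c$ be the sub-MDP that retains $a_{s,0},\dots,a_{s,c_s}$ at each state $s$. Let $\phi(c)$ be its optimal score. At $c=0$ the only policy is $\pi_0$, while $c=(k-1,\dots,k-1)$ gives the original MDP.

Let $\mathbf 1_s$ denote the unit vector of state $s$. Call $s$ *safe* for $c$ if $c_s\ge1$ and
$$\phi(c-\mathbf 1_s)\ge\phi(c-\mathbf 1_t)\quad\text{for every $t$ with } c_t\ge1 .$$
In words, deleting the last retained action loses the least at $s$. Every $c\ne0$ has a safe state.

### B. A Short Trajectory for PI

**Lemma 3 (One switch per admission).** *Let $s$ be safe for $c$, and let $\pi$ be optimal for $M_{c-\mathbf 1_s}$. If $\phi(c-\mathbf 1_s)=\phi(c)$, then $\pi$ is optimal for $M_c$. Otherwise, $a_{s,c_s}$ is the first improving action in the list of $s$, and switching to it gives an optimal policy for $M_c$.*

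*Proof.* The first statement is immediate. In the second case, $\pi$ has an improving action in $M_c$ but none in $M_{c-\mathbf 1_s}$. Hence $a_{s,c_s}$ is improving, and no earlier entry of its list is.

Let $\pi'$ result from this switch. Since $s$ is safe,
$$\nu(\pi')>\phi(c-\mathbf 1_s)\ge\phi(c-\mathbf 1_t)\quad\text{whenever } c_t\ge1 .$$
So $\pi'$ is a policy of $M_c$, but not of any $M_{c-\mathbf 1_t}$. Only one policy has this property: the one that takes $a_{t,c_t}$ at every state $t$. An optimal policy of $M_c$ has score at least $\nu(\pi')$, and so has the same property. It must therefore equal $\pi'$. ∎

Lemma 3 is related to the fact that a second-best policy can be found one switch away from a best one [14]. What matters here is that the required action comes first in its list.

Start from $c=(k-1,\dots,k-1)$, and repeatedly subtract $\mathbf 1_s$ for a safe state $s$. After $n(k-1)$ steps we reach $0$. We call such a sequence a *safe descent*. (The same rule defines Schützenberger's sliding path in a labelled poset [15].)

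Now read the descent backwards, starting from $\pi_0$. By Lemma 3, we can keep the current policy optimal for the current $M_c$ using at most one switch per step. Each switch is to the first improving action in the list of the selected state.

Take $a_{s,1}<a_{s,2}<\dots<a_{s,k-1}$. Whenever $s$ is selected, $a_{s,0}$ is not improving, so the first improving action in the list is $\min\mathbf{IA}(\pi,s)$. The trajectory is thus a run of index-based PI. Together with Proposition 2, this proves our first result.

**Theorem 4 (Index-based action selection).** *On every MDP and from every initial policy, some state-selection strategy makes index-based PI terminate within $n(k-1)$ iterations. Hence $\mathcal G_{\mathrm{index}}(n,k)=n(k-1)$.*

A safe descent can be found by solving $O(n^2k)$ sub-MDPs, so the strategy can be computed in polynomial time by linear programming.

## V. Random Action Selection

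### A. Draws Known in Advance

Random action selection can be implemented by rejection sampling. Give each state an infinite stream of independent, uniformly random actions. When the state is selected, continue reading its stream until an improving action appears. Suppose for now that state selection may inspect these streams.

List the actions other than $\pi_0(s)$ in order of first appearance in the stream of $s$. The resulting orders are independent and uniformly random. The trajectory of Section IV uses the entries of each list in increasing order of position. When it switches to $a_{s,j}$, no action occurring in the stream before the first $a_{s,j}$ is improving. Hence rejection sampling produces exactly this trajectory.

We count its switches by backwards analysis [16]. Call an action at $s$ *essential* in $M_c$ if every optimal policy of $M_c$ takes it. Each state has at most one essential action. Build a safe descent by repeating the following step, with all states initially unmarked.

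- If some state with $c_s\ge1$ is unmarked, take the first such state and examine $a_{s,c_s}$. If this action is essential, mark $s$. Otherwise, decrease $c_s$. In the latter case $\phi$ does not change, so the step is safe and calls for no switch.
- If all states with $c_s\ge1$ are marked, take the first safe state, decrease its coordinate, and unmark it.

Each decision depends only on entries already examined. So when position $j$ of a list is examined, its entry is uniformly distributed among $j$ actions, and is essential with probability at most $1/j$. Each position is examined once, and the number of switches is at most the number of marks. We obtain the following.

**Theorem 5 (Random action selection with foresight).** *If state selection may inspect the streams, then $nH_{k-1}$ expected iterations suffice on every MDP and from every initial policy. On $G(n,k)$, starting from $0^n$, this many are necessary.*

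The descent is computed from the end of the run, so even the first state selected may depend on all the streams. In the rest of this section, state selection knows only the past.

A bound linear in $n$ is easy to obtain. Fix $\pi^\star$, and always select a state given by (1). The number of states that disagree with $\pi^\star$ never increases, and it falls with probability at least $1/(k-1)$ in each iteration. Hence
$$\mathcal G_{\mathrm{random}}(n,k)\le n(k-1). \tag{2}$$
A bound logarithmic in $k$ takes more work. We begin by replacing the random sub-MDPs $M_c$ with deterministic vectors.

### B. Reference Vectors

Let $u$ be the optimal value function when every reward is replaced by $1$. Then $u>0$, and $P_{s,a}u\le u(s)-1$ for all $s$ and $a$.

**Proposition 6 (Comparison).** *If $X\not\le Y$, there is a state $s$ such that $\Delta_X(s,a)<\Delta_Y(s,a)$ for every action $a$.*

*Proof.* Let $s$ maximise $(X(s)-Y(s))/u(s)$, and let $\lambda>0$ be the maximum. Then
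$$P_{s,a}(X-Y)\le\lambda P_{s,a}u<\lambda u(s)=X(s)-Y(s).\qquad∎$$

Fix a set $F\subseteq S$ of *free* states, and fix the actions at all other states. For $z\in\mathbb Z^F$, consider the following map on vectors $X$.

- At a free state $s$, it returns the $r_s$-th largest of the $k$ numbers $R(s,a)+P_{s,a}X$, where $r_s=\min\{k,\lceil2^{z_s}\rceil\}$.
- At any other state, it returns this number for the fixed action.

Order statistics are 1-Lipschitz, so the map is a contraction in the norm $\max_s|X(s)|/u(s)$. Let $W_z$ be its fixed point. These vectors are the counterpart for MDPs of the vertices with prescribed out-degrees in unique sink orientations of grids [17].

Call an action $a$ at a free state $s$ *$z$-adequate* if $\Delta_{W_z}(s,a)\ge0$, and *$z$-superior* if $\Delta_{W_z}(s,a)>0$. By construction,
$$\text{at least $r_s$ actions at $s$ are $z$-adequate, and fewer than $2^{z_s}$ are $z$-superior.} \tag{3}$$

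Let $\pi$ be the current policy, which takes the fixed actions outside $F$. Call $z$ *open* if $\nu(W_z)>\nu(\pi)$, and *closed* otherwise. A closed point stays closed as PI proceeds.

**Lemma 7 (Open points).**

*(a) If $z$ is open, there is a free state $s$ at which $\pi(s)$ is not $z$-adequate, at least $2^{z_s}$ actions are $z$-adequate, and every $z$-adequate action is improving.*

*(b) Suppose that $d_s\ge2^{z_s}$ for a free state $s$, and that no other free state takes a $z$-superior action. Then $z$ is open.*

*Proof.* (a) Since $W_z\not\le V^\pi$, Proposition 6 gives a state $s$ with $\Delta_{W_z}(s,\cdot)<\Delta_{V^\pi}(s,\cdot)$. In particular, $\Delta_{W_z}(s,\pi(s))<0$. So $s$ is free, $\pi(s)$ is not adequate, and every adequate action is improving. As some action is not adequate, we have $r_s<k$, and hence $r_s\ge2^{z_s}$.

(b) Suppose that $V^\pi\not\le W_z$. Proposition 6 gives a state $t$ with $\Delta_{V^\pi}(t,\cdot)<\Delta_{W_z}(t,\cdot)$. Then $\Delta_{W_z}(t,\pi(t))>0$, which forces $t=s$. All $d_s$ improving actions at $s$ are therefore superior, contradicting (3). Hence $V^\pi\le W_z$. Equality would contradict (3) in the same way, so $\nu(\pi)<\nu(W_z)$. ∎

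### C. A Trajectory of Logarithmic Length

A random switch at $s$ typically reduces $d_s$ by a constant factor. However, it can restore nearly $k$ improving actions at every other state. This is why the recursion in [9] pays a factor of $\log k$ for each state.

To avoid this loss, we follow a sequence of points $z$ that plays the role of a safe descent. Along this sequence, an improving set can grow substantially only if some state holds an unusually good action. When that happens, we keep this state fixed and advance the others recursively, at a cost proportional to how unusual its action is.

The following statement carries the induction. Given $h\in\mathbb Z^F$ and an integer $g$, call a policy *fine* if $d_s<2^{h_s}$ for all $s\in F$. Call it *overflowing* if $d_s\ge2^{h_s+g}$ for some $s\in F$.

**Lemma 8 (Crossing a window).** *For every $m\ge0$ and $\epsilon\in(0,1]$, there is a constant $C=C(m,\epsilon)\ge1$ with the following property. Consider any MDP, any initial policy, any set $F$ of $m$ states, any $h\in\mathbb Z^F$, and any integer $g\ge C$. Under random action selection, some state-selection strategy*

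1. *switches one state at a time, and only states $s\in F$ with $d_s\ge2^{h_s-\epsilon g}$; and*
2. *reaches a fine or overflowing policy within $Cg$ expected iterations.*

The proof is in the Appendix. Apply the lemma with $F=S$, $h=0$, $\epsilon=1$, and $g=\lceil\max\{C,\log_2k\}\rceil$. No policy is overflowing, since $d_s<k$. A fine policy is optimal. Combining this with (2) and Proposition 2 gives our second main result.

**Theorem 9 (Random action selection).** *For every $n$ there is a constant $C_n$ such that, for all $k\ge2$,*
$$nH_{k-1}\ \le\ \mathcal G_{\mathrm{random}}(n,k)\ \le\ \min\{n(k-1),\ C_n\log k\}.$$
*Thus $\mathcal G_{\mathrm{random}}(n,k)$ is $\Theta(n)$ for fixed $k$, and $\Theta(\log k)$ for fixed $n$.*

## VI. Max-Q Action Selection

### A. Lower Bound

No generic bound for max-Q selection is given in [3]. We obtain one by the familiar device of rescaling gains (compare [6]). Modify $G(n,k)$ so that action $a$ has its original effect with probability $\kappa^a$, where $0<\kappa<1$. With the remaining probability, it leaves the state unchanged and earns no reward.

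This multiplies every gain $\Delta_X(s,a)$ by $\kappa^a$, so values and improving sets are unchanged. As there are finitely many policies, for small enough $\kappa$ the improving action of smallest index always has strictly the largest gain. Max-Q selection then coincides with index-based selection, and takes $n(k-1)$ iterations from $0^n$.

### B. Upper Bounds

Max-Q selection need not follow a fixed order of actions, so Theorem 4 does not apply to it. We instead let an adversary choose the improving actions. To *solve* a set $F$ is to make all its states non-improvable while switching only states of $F$.

**Lemma 10 (Fixed $k$).** *A set of $m$ states with $k$ actions each can be solved in at most $\binom{m+k-1}{m}-1$ iterations, whichever improving actions are selected.*

*Proof.* Let $t(m,k)$ be the number of iterations needed in the worst case, so that $t(0,k)=t(m,1)=0$. Let $\pi^\star$ be optimal among the policies that take the fixed actions outside $F$. Once a state of $F$ agrees with $\pi^\star$, we keep it fixed and finish within $t(m-1,k)$ iterations.

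Until then, follow the strategy for the sub-MDP from which the actions of $\pi^\star$ on $F$ are deleted. If this strategy finishes and $F$ is not yet solved, the next switch must select a deleted action. Hence
$$t(m,k)\le t(m,k-1)+1+t(m-1,k),$$
and the bound follows from Pascal's rule. ∎

The next argument is in the spirit of bounds on the diameter of polyhedra [18], [19]. For $s\in F$, let $w(s,a)$ be the best score among policies that take $a$ at $s$ and the fixed actions outside $F$. Call the pair $(s,a)$ *live* if $w(s,a)$ exceeds the current score. Every switch is to a live pair, and a pair that is not live never becomes live. We allow the number of actions to vary between states.

**Lemma 11 (Fixed $n$).** *A set $F$ of $m\ge1$ states with $N$ live pairs can be solved in at most $4^{m-1}N$ iterations, whichever improving actions are selected.*

*Proof.* If $m=1$, each selected pair ceases to be live at once. For $m\ge2$, we use induction and divide the run into epochs. At the start of an epoch, rank the live pairs $1,2,\dots$ in non-decreasing order of $w$, and switch any improvable state of $F$. Then proceed in stages.

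At the start of a stage, let $(s,a)$ be the pair of highest rank in the current policy, and let $r$ be its rank. Keep $s$ fixed. Consider the sub-MDP that retains the current actions and the pairs of rank less than $2r$. It has at most $2r-2$ live pairs on $F\setminus\{s\}$. Follow the inductive strategy for solving $F\setminus\{s\}$ in this sub-MDP.

If that strategy finishes while a state of $F\setminus\{s\}$ is still improvable in the full MDP, switch this state. The selected action must then lie outside the sub-MDP. Whenever an outside action is selected, its rank is at least $2r$, and we begin a new stage. If the stage finishes without such a selection, the epoch ends.

A stage takes at most $4^{m-2}(2r-2)+1\le2\cdot4^{m-2}r-1$ iterations. Ranks at least double between stages. So the epoch, including its first switch, takes at most $4^{m-1}r$ iterations, where $r$ is now the rank in its last stage.

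At the end of the epoch, the score equals $w(s,a)$ for the pair of rank $r$. Thus at least $r$ pairs have ceased to be live. Summing over epochs proves the lemma. ∎

**Theorem 12 (Arbitrary and max-Q action selection).** *For every action-selection strategy $\sigma$,*
$$\mathcal G_\sigma(n,k)\le\min\Big\{4^{n-1}nk,\ \binom{n+k-1}{n}-1\Big\}.$$
*Moreover, $\mathcal G_{\text{max-Q}}(n,k)\ge n(k-1)$, so $\mathcal G_{\text{max-Q}}(n,k)=\Theta(k)$ for fixed $n$.*

## VII. Conclusion and Future Work

The simple family $G(n,k)$ is a worst case for generic lower bounds with index-based action selection. It is also a worst case for random action selection when the draws are known in advance. Without that knowledge, it still gives the correct order in each of $n$ and $k$ separately. Under any action-selection strategy, a lower bound that is superpolynomial in $n$ for fixed $k$, or superlinear in $k$ for fixed $n$, must restrict how states are selected.

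We have not determined the joint dependence on $n$ and $k$ in two cases. For random action selection, our constant $C_n$ grows very quickly, and we do not know whether $O(n\log k)$ iterations always suffice. For max-Q selection, we know of no MDP on which every state-selection strategy needs more than $n(k-1)$ iterations, and we have no upper bound that is polynomial in both parameters.

## Appendix: Proof of Lemma 8

We use induction on $m$. For $m=0$, every policy is fine. Let $m\ge1$. Throughout, $\|\cdot\|$ is the $\ell_1$ norm and $\mathbf 1$ is the all-ones vector. Set
$$K=\Big\lceil\frac{8m}{\epsilon}\Big\rceil+1,\qquad \theta=\frac{\epsilon}{32m},\qquad \delta=\frac1{4Km},\qquad \epsilon'=\frac{\theta}{3Km},$$
$$B=\sum_{y\in\mathbb Z^m}2^{-\delta\|y\|},\qquad C'=C(m-1,\epsilon').$$
Choose an integer $e_0\ge\max\{C',\,1/\theta,\,\log_2(2B)\}$ such that
$$8KmC'B\,e\,2^{-\theta e}\le\tfrac14\quad\text{for all integers } e\ge e_0. \tag{4}$$
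Finally, set
$$p=2^{-2Kme_0-1},\qquad \Gamma=2m+\max\Big\{\frac1\theta,\ \frac{2mB+1}{p^m}\Big\}.$$
All these constants depend only on $m$ and $\epsilon$. By taking $C$ large, we may assume that
$$g\ge\max\{e_0,4/\epsilon\}\qquad\text{and}\qquad (C'g+1)\,2^{-\epsilon g/8}\le\tfrac12. \tag{5}$$

Put $c^0=h-\lceil\epsilon g/4\rceil\mathbf 1$. The strategy has two phases, each made up of rounds. The first phase closes $c^0$, and the second completes the task. In either phase, the strategy stops as soon as the policy is fine or overflowing, even in the middle of a round. All reference vectors below are those of the set $F$.

### A. The Track

Say that $z\in\mathbb Z^F$ is *coarser* than $c$ if $z\ne c$, $z\le h+g\mathbf 1$, and
$$\sum_{s\in F}(z_s-c_s)^+\ \ge\ K\sum_{s\in F}(c_s-z_s)^+ .$$
Only finitely many points are coarser than a given point. As long as there are any for $c^i$, let $c^{i+1}$ be one that maximises $\nu(W_z)$. The sum of coordinates strictly increases, so the sequence $c^0,c^1,\dots$ is finite. We call it the *track*. Optimising over a cone in this way is the idea behind Ekeland's variational principle [20].

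Let $U$ and $D$ be the total upward and downward movements along the track, summed over coordinates. Then $U\ge KD$ and $U-D\le2mg$. So $D\le2mg/(K-1)\le\epsilon g/4$. Since $\lceil\epsilon g/4\rceil\le\epsilon g/2$, we obtain
$$\sum_i\|c^{i+1}-c^i\|\le3mg,\qquad\text{and}\qquad c^i_s\ge h_s-\tfrac34\epsilon g\ \text{ for all } i,s. \tag{6}$$

If $c^0$ is open at the start of a round, the *anchor* of that round is the open point $c=c^i$ with the largest index $i$. The anchor is held fixed during the round, and its index can only decrease between rounds. By the choice of $c^{i+1}$, every point coarser than the anchor is closed.

### B. Excess

Define the *excess* of action $a$ at a free state $t$, relative to $c$, as the least integer $e\ge0$ such that $a$ is not $z$-superior for any $z$ satisfying
$$z_t\le c_t-e-\delta\|z-c\| .$$
Such an integer exists, because no action at $t$ is $z$-superior when $z_t\le0$. Summing (3) over these points $z$ shows that, for every integer $e\ge0$,
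$$\text{at most } B\,2^{c_t-e}\text{ actions at $t$ have excess greater than } e. \tag{7}$$
By the triangle inequality, replacing $c$ with $c'$ increases an excess by at most $2\|c-c'\|$.

Let $e_t$ be the minimum of $g$ and the excess of the current action at $t$, relative to the anchor $c$.

**Claim 13.** *Suppose that the policy is not overflowing, and that $e_t\le e$ for all $t\in F$, where $e\ge1$ is an integer. Then $d_s<2^{c_s+2Kme}$ for all $s\in F$.*

*Proof.* If $c_s+2Kme\ge h_s+g$, the claim holds because the policy is not overflowing. By (6), this covers the case $e\ge g$.

Otherwise $e<g$, so each $e_t$ equals the excess itself. Define $z_s=c_s+2Kme$, and $z_t=c_t-2e$ for $t\ne s$. This point is coarser than $c$, and is therefore closed. Also $\delta\|z-c\|\le e$, so no free state $t\ne s$ takes a $z$-superior action. Lemma 7(b) now gives $d_s<2^{z_s}$. ∎

### C. The First Phase

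Let $L$ be the length of the track from $c^0$ to the anchor. Between rounds, define the potential
$$\Psi=\sum_{t\in F}e_t+\Gamma(L+1).$$
Set $\Psi=0$ once $c^0$ is closed or the strategy has stopped. Initially, $\Psi\le mg+\Gamma(3mg+1)$ by (6).

We account for a round by first updating the actions, with the old anchor, and then updating the anchor. If the anchor moves a length $\ell$ along the track, the second update lowers $\Psi$ by at least $(\Gamma-2m)\ell$.

Let $e=\max_te_t$ at the start of the round. There are two cases.

**Case $e<e_0$.** While $c$ is open, switch a state given by Lemma 7(a) for $z=c$. Call the switch successful if the new action is $c$-adequate and has excess at most $e_0$. Abandon the round at the first unsuccessful switch.

Each success adds a state with an adequate action. By Lemma 7(a), $c$ is closed once all free states have adequate actions. So the round has at most $m$ switches.

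At each switch, at least $2^{c_s}$ adequate actions are improving. By (7), at most $2^{c_s-1}$ of them have excess greater than $e_0$. By Claim 13, $d_s<2^{c_s+2Kme_0}$. Each switch therefore succeeds with conditional probability at least $p$. Hence, with probability at least $p^m$, the round closes $c$ or the strategy stops. In this event, the anchor moves by at least $1$, or $\Psi$ drops to $0$ from a value of at least $\Gamma$.

By (7), each new action has expected excess at most $\sum_{x\ge0}B2^{-x}=2B$. So the expected change in $\Psi$ is at most
$$2mB-p^m(\Gamma-2m)\le-1 .$$

**Case $e\ge e_0$.** Choose $s$ with $e_s=e$, and let $b=\lceil\theta e\rceil\le2\theta e$. Keep $s$ fixed, and apply the induction hypothesis to $F\setminus\{s\}$, with parameter $\epsilon'$ and with
$$h'_t=c_t-b,\qquad g'=2Kme+b .$$
Note that $C'\le g'\le3Kme$. When this recursive call ends, switch $s$ once if $d_s\ge2^{c_s-b}$. This completes the round, whose expected length is at most $C'g'+1\le4KmC'e$.

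Since $\epsilon'g'\le b$, every action drawn at a state $t$ in this round is uniform on a set of size at least $2^{c_t-2b}$. By (7), its excess exceeds $3b+x$ with conditional probability at most $B2^{-b-x}$, for every integer $x\ge0$. Let $Y$ be the sum of $(\text{excess}-3b)^+$ over all draws in the round. Each draw contributes at most $2B2^{-b}$ in conditional expectation, so (4) gives
$$\mathbb E[Y]\le 2B2^{-b}\cdot4KmC'e\le\tfrac14 .$$
As $Y$ is a non-negative integer, $\Pr[Y=0]\ge3/4$.

The new actions contribute at most $3bm+Y\le e/4+Y$ to $\sum_te_t$. So $\Psi$ always increases by at most $e/4+Y$.

We claim that if $Y=0$, the change in $\Psi$ is at most $e/4-e$. This is clear if $\Psi$ becomes $0$, so suppose that it does not. All $e_t$ remain at most $e$ throughout the round. By Claim 13, $d_t<2^{h'_t+g'}$ throughout, so the recursive call cannot end by overflowing. It ends with $d_t<2^{c_t-b}$ for all free $t\ne s$. There are now two possibilities.

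- State $s$ is switched. Its old contribution $e$ is then removed from $\Psi$.
- We also have $d_s<2^{c_s-b}$. By Lemma 7(a), every $z\ge c-b\mathbf 1$ is then closed. The anchor moves by more than $b$, which lowers $\Psi$ by at least $(\Gamma-2m)\theta e\ge e$.

This proves the claim. The expected change in $\Psi$ is therefore at most
$$\frac e4+\frac14-\frac{3e}4\le-\frac e4 .$$

In both cases, $\Psi$ falls by at least $1/4$ in expectation, so the phase ends almost surely. Also, the expected length of a round is at most $16KmC'$ times the expected fall in $\Psi$. Since $\Psi\ge0$, summing over rounds bounds the expected length of the first phase by
$$16KmC'\big(mg+\Gamma(3mg+1)\big). \tag{8}$$

Every state $t$ switched in this phase has $d_t\ge2^{c_t-4\theta g}$. By (6), this is at least $2^{h_t-\epsilon g}$, as required.

### D. The Second Phase

Now $c^0$ is closed. If the strategy has not stopped, some free state $s$ has $d_s\ge2^{h_s}\ge2^{c^0_s}$. By Lemma 7(b), some free state $t$ takes a $c^0$-superior action.

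Keep $t$ fixed, and apply the induction hypothesis to $F\setminus\{t\}$, with parameter $\epsilon'$ and the original $h$ and $g$. If the resulting policy is neither fine nor overflowing for $F$, then $d_t\ge2^{h_t}$, and we switch $t$. This completes a round, whose expected length is at most $C'g+1$.

Since $\epsilon'\le\epsilon/8$, each action drawn at a state $s$ is uniform on a set of size at least $2^{h_s-\epsilon g/8}$. In particular, the first requirement of the lemma holds. By (3), such an action is $c^0$-superior with probability at most $2^{-\epsilon g/8}$. By (5), a round therefore draws at most $1/2$ such actions in expectation.

Consider the number of free states that take $c^0$-superior actions, and set it to $0$ once the strategy stops. This number is at most $m$. Each round removes the old action at $t$ or stops, so the number falls by at least $1/2$ in expectation per round. The second phase thus has at most $2m$ rounds in expectation, and at most $2m(C'g+1)$ iterations in expectation.

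Adding (8), the total is at most $Cg$ for a constant $C$ that depends only on $m$ and $\epsilon$. ∎
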